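# A Positive Definiteness Criterion for Coarse Gradient Descent Learning of Sparse Weight Binarized Activation Networks with Many Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with binarized activation is trained by putting a window function $\psi$ in place of the derivative of the activation. For one convolutional filter, this coarse gradient (straight through estimator) is known to work with the ReLU and clipped windows. We determine which windows of bounded variation work for arbitrarily many filters, in a one hidden layer network with fixed output weights and no biases.

For Gaussian non-overlapping patches, a sign condition on the Hermite coefficients of $\psi$ is necessary and sufficient for small step population descent to recover every teacher from starts of low risk. The condition holds for all dilations of $\psi$ exactly when the even part of $\psi$ is a nonconstant positive definite function.

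Triangular, Gaussian and sigmoid windows pass this test. With them, relaxed variable splitting with a suitable $\ell_0$ threshold converges locally to the exact sparse teacher. A hard thresholding variant locally recovers $s$-sparse filters from $N$ samples with error $O(s/N)$ up to logarithms. In a wide network limit, descent from a random start approaches the optimal risk for any law of patch directions and square integrable labels, once the patch lengths are resampled.

The two standard choices fail on Gaussian patches. From almost every start, small step descent with the ReLU window misses every teacher having two or more filters in dimension at least three. Each clipped window likewise misses a teacher with three 2-sparse filters. In the wide limit, clipped windows drive the risk permanently above any given level, even if the teacher has one filter.

**Keywords:** Binarized activation, coarse gradient, sparse neural networks, relaxed variable splitting, positive definite functions.

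**Running Title:** A criterion for coarse gradients.

**AMS Subject Classifications:** 68T07, 90C26, 42A82.

## 1 Introduction

Deep neural networks owe much of their cost to dense weights and real valued activations. Thresholding removes weights, and binarization shrinks each activation to one bit. The second saving makes the sample loss piecewise constant. The usual remedy is to back-propagate as if the activation had some chosen derivative $\psi$, which we call the *window*. This gives the coarse gradient, or straight through estimator [2].

Common choices are the ReLU window $\chi_{\{x>0\}}$, the clipped windows $\chi_{\{|x|\le\tau\}}$ and $\chi_{\{0<x<\tau\}}$ [3, 4], the triangle [5], and derivatives of sigmoids. The choice is made by experiment, and experiments suggest that the shape matters little [6].

Dinh and Xin [1] combined coarse gradient descent (CGD) with thresholding, in a relaxed variable splitting method (RVSCGD) for one filter. Their analysis rests on the fact that, for the ReLU window, the expected coarse gradient is a multiple of $w-w^*$. With several filters, the same computation shows that the method sees only one linear combination of them. This leads to our question: *which windows can learn many filters?*

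We keep the architecture of [1] and give it $r$ unit filters $W=(w_1,\dots,w_r)$, with fixed nonzero output weights, or gains, $a_j$. The input $Z\in\mathbb R^{k\times d}$ has rows (patches) $z_1,\dots,z_k$ and label $y$. The output and the population risk are

$$h(W,Z)=\sum_{j=1}^r a_j\,\mathbf 1^T\sigma(Zw_j),\qquad f(W)=\frac1{2k}\,\mathbb E\,(h(W,Z)-y)^2. \tag{1}$$

Here $\sigma=\operatorname{sgn}$, the centered form of the $\{0,1\}$ activation. The coarse gradient and its expectation are

$$g_j(W;Z,y)=\frac{a_j}{k}\,(h(W,Z)-y)\sum_{p=1}^k\psi(w_j\cdot z_p)\,z_p,\qquad G_j(W)=\mathbb E\,g_j. \tag{2}$$

**Contribution.** For Gaussian patches, we show that the part of $G$ tangent to the spheres is the exact gradient of an energy, for every window. This energy is not the risk, and it may be negative. From it we derive an explicit condition on $\psi$, called admissibility, with the following properties.

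1. For Gaussian patches, it is necessary and sufficient for local recovery of every teacher. Under it, RVSCGD with a suitable $\ell_0$ threshold finds the exact supports (Theorem 1).
2. It is necessary and sufficient for learning from a random start in a wide network limit. For even windows, sufficiency allows any law of patch directions and square integrable labels (Theorem 2).
3. For Gaussian patches, it gives local recovery of $s$-sparse filters from $N$ samples, with error $O(s\log(dN)\log N/N)$ (Theorem 3).
4. It holds for all dilations of $\psi$ if and only if the even part of $\psi$ is nonconstant and positive definite in the sense of Bochner (Corollary 1).

The ReLU window fails already with two filters, and the clipped windows with three (Corollary 2). Theorems 1 and 2 concern the expected coarse gradient, as in [1]. We know of no earlier characterization of the windows that succeed on binarized networks.

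**Outline.** Section 2 reviews earlier work and Section 3 sets up the energy and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 evaluates the criterion on examples, and Section 7 concludes.

## 2 Related Work

The theory of coarse gradients under Gaussian input has centered on one shared filter. Yin et al. [7, 8] showed that the ReLU and clipped ReLU windows give descent directions for the risk. Dinh and Xin [1] added sparse penalties, and Jeong, Xin and Yin [9] obtained sample bounds for a binary filter. With many neurons, Long, Yin and Xin [10] treat classes lying in separate subspaces. Ying [11] shows that the identity window, started at zero, follows a rank one trajectory. Gygax and Zenke [12] observe that a coarse gradient is in general not a gradient field.

The closest work concerns wide networks. Eilers, Memmesheimer and Goedeke [13] define a tangent kernel that pairs the true derivative with the window, and compute it for the sign activation. Our kernel $K'$ is a pairing of this type. Their training theorem assumes a Lipschitz activation and a positive definite symmetrized Gram matrix. Eamaz [14] derives a rigorous kernel for wide rounded networks trained with the identity window. He proves convergence under a stability assumption on that kernel and gives a three point data set on which the loss grows. In [15] he obtains zero training loss by means of a trained output layer. We decide for which windows positivity holds, and show that it also governs filter recovery at finite width.

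For $r=k=1$ and a constant window, the iteration in Theorem 3 is normalized binary iterative hard thresholding [16], whose rate $s/N$, up to logarithms, was proved in [17]. We borrow the enlarged sparsity level from [18], Hermite expansions of landscapes from [19, 20], the avoidance of unstable fixed points from [21], and the lazy scaling from [22].

## 3 Preliminaries

Let $d\ge2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its uniform probability measure, and let $\Pi x=x/\|x\|$. Tuples of vectors carry the Frobenius norm. The variable $\xi$ is standard normal, with density $\phi$ and distribution function $\Phi$. Except in Theorem 2(i), the patches are independent $\mathcal N(0,I_d)$ vectors.

A *teacher* is a tuple $W^*\in\mathbb S^r$ with $w_i^*\ne\pm w_j^*$ for $i\ne j$. It produces the labels $y=h(W^*,Z)$. Each of its filters has at most $s$ nonzero entries, and $b$ is the smallest modulus of a nonzero entry. A *copy* of $W^*$ is a tuple $w_j=\pm w^*_{\pi(j)}$, where $\pi$ is a permutation and $a_j=\pm a_{\pi(j)}$ with the same signs. Copies produce the same labels.

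A *window* is a function $\psi$ of bounded variation on $\mathbb R$. Its even part is $\psi_e(x)=\frac12(\psi(x)+\psi(-x))$, with $\psi_e(0)$ defined by continuity. Constants $c_\psi,C_\psi$ depend only on $\psi$. Put

$$F(q)=\sqrt{\tfrac2\pi}\,\mathbb E\,\psi_e(q\xi),\qquad F_2(q)=\sqrt{\tfrac2\pi}\,\mathbb E\,[\xi^2\psi_e(q\xi)],\qquad K(\rho)=\int_0^\rho F\big(\sqrt{1-x^2}\big)\,dx. \tag{3}$$

Mehler's formula for the density of $\mathcal N(0,1-\rho^2)$ gives, for $|\rho|<1$,

$$K'(\rho)=\sum_{n\ge0}c_n\rho^{2n},\qquad c_n=\sqrt{\tfrac2\pi}\,\frac{(-1)^n}{2^nn!}\,\mathbb E\,[\psi(\xi)He_{2n}(\xi)], \tag{4}$$

where $He_m$ is the monic Hermite polynomial. For $n\ge1$, the last expectation equals $\int He_{2n-1}\phi\,d\psi$. Fourier inversion gives $|He_{2n-1}\phi|\le2^{n-1}(n-1)!/\pi$. Hence

$$|c_n|\le C_\psi/(n+1), \tag{5}$$

and the power series of $K$ converges absolutely on $[-1,1]$.

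**Definition 1.** A window is *admissible* if $c_n\ge0$ for all $n$ and $c_n>0$ for infinitely many $n$.

Suppose the labels come from a network of any width, with gains $a_j^*$ and filters $w_j^*$. Set $\nu=\sum_ja_j\delta_{w_j}-\sum_ja_j^*\delta_{w_j^*}$ and define the *coarse energy*

$$\mathcal E(W)=\frac12\iint K(w\cdot v)\,d\nu(w)\,d\nu(v). \tag{6}$$

The risk $f$ is the same expression with $\frac2\pi\arcsin$ in place of $K$.

**Lemma 3.1.** *For such labels, $G$ depends only on $\psi_e$ and is $C^1$ on $\mathbb S^r$. Its tangential part is the spherical gradient $\nabla\mathcal E$. The function $K(w\cdot v)$ is $C^2$ on $\mathbb S\times\mathbb S$, with first and second derivatives bounded by $C_\psi$.*

The Lagrangian suited to the splitting method is therefore

$$\mathcal L_\beta(U,W)=\mathcal E(W)+\lambda P(U)+\frac\beta2\|W-U\|^2.$$

As in [1], $P$ is the entrywise $\ell_0$, $\ell_1$ or transformed $\ell_1$ (T$\ell_1$) penalty. The last is $\sum(\alpha+1)|u|/(\alpha+|u|)$ with $\alpha>0$.

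**Algorithm 1 (RVSCGD [1], with $r$ filters).** Given $W^0\in\mathbb S^r$, repeat

$$U^{t+1}\in\arg\min_U\mathcal L_\beta(U,W^t),\qquad \hat W^{t+1}=W^t-\eta\,G(W^t)-\eta\beta\,(W^t-U^{t+1}),\qquad w_j^{t+1}=\Pi\hat w_j^{t+1}.$$

CGD is the case $\beta=\lambda=0$. For $\ell_0$, the first step erases the entries of modulus at most $\vartheta=\sqrt{2\lambda/\beta}$. Put $\Lambda=1$ for $\ell_1$, $\Lambda=1+1/\alpha$ for T$\ell_1$, and $\Lambda=0$ for $\ell_0$ and for CGD.

We use the following classical facts (Funk–Hecke, Schoenberg [23]). A kernel $K(w\cdot v)$ acts on spherical harmonics of degree $l$ as a scalar $\hat K_l$. These harmonics form a space of dimension $N_l$, on which $-\Delta=\mu_l:=l(l+d-2)$.

* **(S1)** A continuous kernel is positive definite on $\mathbb S$ if and only if all $\hat K_l\ge0$. Its harmonic expansion then converges uniformly.
* **(S2)** It is positive definite in every dimension if and only if it is a power series with nonnegative coefficients.
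* **(S3)** The eigenvalues of $(w\cdot v)^{2n+1}$ are positive for odd $l\le2n+1$ and zero otherwise.

Positive definiteness passes to subspheres. So if some $c_n<0$, then in every large dimension some $\hat K_l<0$.

## 4 Main Results

**Theorem 1 (Recovery of the teacher).**

*(i) Let $\psi$ be admissible. For every teacher there are $c,C>0$, depending only on $\psi$, the gains and the Gram matrix $(w_i^*\cdot w_j^*)$, with the following property. Suppose that $f(W^0)$, $\eta$, $\beta$ and $\Lambda\lambda\sqrt s$ are at most $c$. For the $\ell_0$ penalty, suppose also that $0<\vartheta\le b/2$. Then, after replacing $W^*$ by a copy,*

$$\|W^t-W^*\|\le(1-c\eta)^t+C\Lambda\lambda\sqrt s\qquad\text{for all }t. \tag{7}$$

*Thus CGD and $\ell_0$ RVSCGD converge linearly to the teacher. In the latter, $U^t$ has exactly the support of $W^*$ for all large $t$.*

*(ii) Let $\psi$ be inadmissible. In some dimension there is a teacher with unit gains such that, for every small enough $\eta$, the starts from which CGD gives $f(W^t)\to0$ have measure zero. If some $c_n<0$ and $d$ is large, a teacher with unit gains and independent uniform filters has this property with probability tending to one as $r\to\infty$.*

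**Remark.** Part (i) does not require orthogonal or linearly independent filters. Its constants do not depend on $d$, $k$ or $s$.

In the next theorem, $f_{\rm opt}$ is the infimum of the risk over all widths, gains and filters.

**Theorem 2 (Wide networks from a random start).** *Fix $d$, $k$ and $0<\epsilon\le c_\psi/(kd)$. Let $r\to\infty$ with gains $a_j=M/r$, where $M\to\infty$ and $M^2/r\to0$. Run CGD with $\eta=\epsilon r/M^2$ from independent uniform filters.*

*(i) Let $\psi=\psi_e$ be admissible. Let the directions $x_p=\Pi z_p$ and the label have any joint law with $\mathbb Ey^2<\infty$. Let the lengths $\|z_p\|$ be independent of them, each distributed as the length of an $\mathcal N(0,I_d)$ vector. For every $\delta>0$ there is $t_0$ such that, for each fixed $t\ge t_0$,*

$$\mathbb P\big(f(W^t)\le f_{\rm opt}+\delta\big)\to1.$$

*In (ii) and (iii), the patches are Gaussian and $y=\mathbf 1^T\sigma(Zw^*)$ for one filter $w^*$.*

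*(ii) Suppose that some $\hat K_l<0$, as holds for large $d$ whenever some $c_n<0$. For every $A>0$ there is $t_0$ such that*

$$\mathbb P\big(f(W^t)\ge A\ \text{ for all }t\ge t_0\big)\to1.$$

*(iii) If only finitely many $c_n$ are nonzero, there is $\delta>0$ such that $\mathbb P(f(W^t)\ge\delta)\to1$ for each fixed $t$.*

**Remark.** Every inadmissible window falls under (iii), or under (ii) for large $d$. The network does not see patch lengths, so resampling them puts any data with nonzero patches in the form required by (i). Overlapping patches, noisy labels and finite training sets are all covered.

Now let $\hat G$ be the average of $g$ over $N\ge3$ independent samples labeled by a teacher. The same samples are used at every step. Let $H_{\bar s}$ keep $\bar s$ entries of largest modulus, and iterate

$$u_j^{t+1}=\Pi H_{\bar s}\big(u_j^t-\eta\,\hat G_j(U^t)\big). \tag{8}$$

This variant of the splitting uses a sparsity constraint and evaluates the coarse gradient at the sparse variable.

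**Theorem 3 (Finite samples).** *Let $\psi$ be admissible. For every teacher there are $c,C,\eta>0$ and an integer $C_0$, depending only on $\psi$, $k$, the gains and the Gram matrix, with the following property. Put $\bar s=C_0s$ and suppose that*

$$\varepsilon_N:=s\log(dN)\log N/N\le c.$$

*With probability at least $1-1/N$, for every start $U^0\in\mathbb S^r$ with $\bar s$-sparse filters and $f(U^0)\le c$, some copy $W^*$ satisfies*

$$\|U^t-W^*\|\le(1-c)^t+C\varepsilon_N\qquad\text{for all }t.$$

Dilating the window amounts to changing the scale of the input. A window meant for inputs of unknown scale should be admissible at every dilation.

**Corollary 1 (Bochner criterion).** *The windows $\psi(\cdot/\tau)$ are admissible for all $\tau>0$ if and only if*

$$\psi_e(x)=\int_{[0,\infty)}\cos(\omega x)\,dm(\omega)\quad\text{a.e.}$$

*for a finite positive measure $m$ with $m((0,\infty))>0$. Equivalently, $\psi_e$ agrees a.e. with a nonconstant continuous positive definite function. Examples are $(1-|x|)_+$, $(1+|x|)^{-2}$, $e^{-x^2/2}$, $\operatorname{sech}^2x$ and $(1+x^2)^{-1}$.*

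**Corollary 2 (The standard windows).**

*(i) Let $\psi$ be the ReLU window or $\psi\equiv1$, and let $r\ge2$, $d\ge3$. For every teacher and small enough $\eta$, CGD has $f(W^t)\not\to0$ from almost every start.*

*(ii) Let $\psi$ be a clipped window. Take unit gains and three filters in the first coordinate plane, at angles $\frac\pi4-\theta$, $\frac\pi4$, $\frac\pi4+\theta$. If $\theta>0$ is small, then for small enough $\eta$, CGD has $f(W^t)\not\to0$ from almost every start. So does $\ell_0$ RVSCGD with $0<\vartheta\le b/2$. For $\tau=1$, the angles $30^\circ,45^\circ,60^\circ$ will do.*

*(iii) If $\psi_e$ is constant near $0$ but not a.e. constant, the divergence in Theorem 2(ii) occurs in every dimension $d\ge2$. This includes all clipped windows.*

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

We first establish the gradient structure, and then study the Hessian of $\mathcal E$ at the teacher.

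*Proof of Lemma 3.1.* For $w,v\in\mathbb S$, put $\rho=w\cdot v$, $q=\sqrt{1-\rho^2}=\|v-\rho w\|$, and

$$\Gamma(w,v)=\mathbb E[\psi(w\cdot z)\,\sigma(v\cdot z)\,z].$$

The residual $h-y$ is a sum of independent centered terms, one for each patch. The cross terms in (2) therefore vanish, and $G_j=a_j\int\Gamma(w_j,v)\,d\nu(v)$. The substitution $z\to-z$ lets us replace $\psi$ by $\psi_e$.

For $q>0$ write $v=\rho w+qe$. The vector $\Gamma$ lies in the plane of $w$ and $e$. Integrate first over $e\cdot z$ and use $\phi(x)\phi(\rho x/q)=\phi(0)\phi(x/q)$. This gives

$$e\cdot\Gamma=2\,\mathbb E[\psi_e(\xi)\phi(\rho\xi/q)]=qF(q),\qquad w\cdot\Gamma=\mathbb E[\xi\psi_e(\xi)(2\Phi(\rho\xi/q)-1)]=:R(\rho),$$

and $R'(\rho)=F_2(q)$. By continuity in $v$, the formula

$$\Gamma(w,v)=R(\rho)\,w+F(q)\,(v-\rho w) \tag{9}$$

holds also for $q=0$. Its second term is the spherical gradient of $K(w\cdot v)$ in $w$.

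The functions $F$ and $F_2$ are bounded and continuous on $[0,\infty)$. Differentiating the Gaussian density gives $qF'(q)=F_2(q)-F(q)$, which tends to $0$ with $q$. So $R$ and the map $x\mapsto F(\|x\|)x$ are $C^1$, with derivatives bounded by $C_\psi$. All claims now follow from (9). ∎

**Lemma 5.1 (Lagrangian descent).** *Let $B=\beta+\|a\|_\infty(\|a\|_1+\|a^*\|_1)$ and $\eta B\le c_\psi$. Let $\nabla^t$ be the spherical gradient of $\mathcal L_\beta(U^{t+1},\cdot)$ at $W^t$. Then*

$$\mathcal L_\beta(U^{t+1},W^{t+1})\le\mathcal L_\beta(U^t,W^t)-\tfrac\eta4\|\nabla^t\|^2,\qquad\|W^{t+1}-W^t\|\le2\eta\|\nabla^t\|.$$

*Proof.* The $U$ step does not increase $\mathcal L_\beta$. Comparison with $u=0$ shows that $|w-u|\le|w|$ for each entry. Hence $p_j=G_j+\beta(w_j-u_j)$ has norm at most $C_\psi B$, and its tangential part is $\nabla_j^t$.

By Lemma 3.1 and Cauchy–Schwarz, the spherical Hessian of $\mathcal L_\beta(U^{t+1},\cdot)$ has norm at most $C_\psi B$. Choose $c_\psi$ so that $\eta C_\psi B\le\frac12$. The filter $w_j$ moves along the great circle in direction $-\nabla_j^t$ through the angle

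$$\theta_j=\arctan\frac{\eta\|\nabla_j^t\|}{1-\eta\,p_j\cdot w_j}\in\big[\tfrac12\eta\|\nabla_j^t\|,\ 2\eta\|\nabla_j^t\|\big].$$

By Taylor's formula, the Lagrangian drops by at least $\sum_j\theta_j(\|\nabla_j^t\|-\frac12C_\psi B\theta_j)\ge\frac\eta4\|\nabla^t\|^2$. ∎

Fix a teacher and put $T_n(W)=\sum_ja_jw_j^{\otimes(2n+1)}$. By (4)–(6),

$$\mathcal E(W)=\frac12\sum_n\frac{c_n}{2n+1}\,\|T_n(W)-T_n(W^*)\|^2. \tag{10}$$

Since $\nu=0$ at $W^*$, we have $G(W^*)=0$, and only the variation of $\nu$ contributes to the derivative of $G$ there. For tangent vectors $V=(v_j)$, $v_j\perp w_j^*$, the Hessian of $\mathcal E$ at $W^*$ is thus

$$Q(V)=\sum_{i,j}a_ia_j\,\partial^{(1)}_{v_i}\partial^{(2)}_{v_j}K(w_i^*\cdot w_j^*), \tag{11}$$

where the superscript tells which argument is differentiated. With $\rho=w_i^*\cdot w_j^*$, the mixed derivative equals $K'(\rho)\,v_i\cdot v_j+K''(\rho)(v_i\cdot w_j^*)(v_j\cdot w_i^*)$ for $i\ne j$. For $i=j$ it equals $K'(1)\|v_j\|^2$.

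**Lemma 5.2 (Zeros of the risk).** *$f(W)=0$ if and only if $W$ is a copy of $W^*$.*

*Proof.* All odd Taylor coefficients of $\arcsin$ are positive. So $f(W)=0$ forces $T_n(W)=T_n(W^*)$ for every $n$. Pair this with $(w_i^*)^{\otimes(2n+1)}$ and let $n\to\infty$. We obtain $\sum_{j:\,w_j=\pm w_i^*}\pm a_j=a_i\ne0$. Each of the $r$ teacher lines therefore contains a student filter, hence exactly one, and its gain matches. The converse is clear. ∎

**Lemma 5.3 (Contraction).** *Let $\psi$ be admissible. There are $0<\kappa\le L$, $0<\delta_0\le\kappa^2/(32L^2)$ and $f_0>0$, depending only on $\psi$, the gains and the Gram matrix, with the following properties. Every $W$ with $f(W)\le f_0$ lies within $\delta_0$ of a copy. If $W^*$ is any copy, $D=W-W^*$, $\|D\|\le\delta_0$ and $\eta\le\kappa/(2L^2)$, then*

$$\|G(W)\|\le L\|D\|,\qquad\|D-\eta G(W)\|\le(1-\tfrac34\eta\kappa)\|D\|. \tag{12}$$

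*Proof.* By (9), all quantities depend only on the inner products of the $2r$ vectors $w_j,w_j^*$. We may therefore assume that $d=2r$ and that $W^*$ is a fixed tuple with the given Gram matrix.

Monotone convergence gives $K'(1)=\sum c_n$. Hence $Q=\sum_nc_nQ_n$, where

$$Q_n(V)=\frac{\|dT_n(W^*)V\|^2}{2n+1}\ge0.$$

The form $Q_n$ is (11) for the kernel $\rho^{2n+1}/(2n+1)$. Since $|w_i^*\cdot w_j^*|<1$ for $i\ne j$, it tends to $\sum_ja_j^2\|v_j\|^2$ as $n\to\infty$. So $Q_n$ is positive definite for large $n$. By admissibility, so is $Q$.

The first bound in (12) holds because $G$ is $C^1$ and $G(W^*)=0$. Since $w_j\cdot(w_j-w_j^*)=\frac12\|w_j-w_j^*\|^2$, the radial part of $G$ contributes $O(\|D\|^3)$ to $\langle G,D\rangle$. If $V$ is the component of $D$ tangent at $W^*$, then

$$\langle G(W),D\rangle=Q(V)+o(\|D\|^2)\ge\kappa\|D\|^2$$

for some $\kappa>0$ and all small $D$. Expanding $\|D-\eta G\|^2$ gives the second bound. Take the worst constants over the finitely many copies. Finally, $f_0$ exists by Lemma 5.2 and compactness. ∎

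*Proof of Theorem 1(i).* Let $D=W^t-W^*$ with $\|D\|\le\delta_0$, and put $\varepsilon=\Lambda\lambda\sqrt{rs}$. We claim that

$$\beta\|W^t-U^{t+1}\|\le\beta\|D\|+\varepsilon.$$

This is checked entry by entry.

* Off the teacher's support, $|w-u|\le|w|=|w-w^*|$.
* The $\ell_1$ and T$\ell_1$ penalties are $\Lambda$-Lipschitz, so optimality of $u$ gives $\beta|w-u|\le\Lambda\lambda$ on the support.
* For $\ell_0$, an entry on the support has either $u=w$, or $u=0$ and $|w|\le\vartheta\le b-\vartheta\le|w-w^*|$.

Take $\beta\le\kappa/4$, $\eta\le\kappa/(2L^2)$ and $\varepsilon\le\kappa\delta_0/8$. By (12),

$$\|\hat W^{t+1}-W^*\|\le(1-\tfrac12\eta\kappa)\|D\|+\eta\varepsilon,\qquad\|\hat w_j^{t+1}\|\ge1-\eta(2L\delta_0+\varepsilon)\ge1-\tfrac14\eta\kappa.$$

For a unit vector $w^*$ we have $\|x-w^*\|^2=(\|x\|-1)^2+\|x\|\,\|\Pi x-w^*\|^2$. Consequently

$$\|\Pi x-w^*\|\le(1+\zeta)\|x-w^*\|\qquad\text{if }\|x\|\ge1-\zeta,\quad0\le\zeta\le\tfrac12. \tag{13}$$

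It follows that $\|W^{t+1}-W^*\|\le(1-\frac14\eta\kappa)\|D\|+2\eta\varepsilon\le\delta_0$. Induction gives (7). For $\ell_0$, once $\|W^t-W^*\|<\vartheta$, thresholding keeps exactly the teacher's support. ∎

**Lemma 5.4 (Null basins).** *Suppose one of the following holds.*

*(a) $Q(V)<0$ for some tangent $V$.*

*(b) All $c_n\ge0$, finitely many are nonzero, and the map $\mathcal M=\big(\sqrt{c_n/(2n+1)}\,T_n\big)_n$ has constant rank less than $r(d-1)$ near $W^*$.*

*Then, for small enough $\eta$, the starts from which CGD gives $f(W^t)\to0$ form a null set. In case (a), the same holds for $\ell_0$ RVSCGD with $0<\vartheta\le b/2$, provided $V$ vanishes off the support of $W^*$.*

*Proof.* Let $\mathcal A$ be the iteration map. For CGD and small $\eta$, it is $C^1$-close to the identity, so it is a local diffeomorphism. For $\ell_0$, it agrees with such a map on each of finitely many pieces. In both cases, preimages of null sets are null.

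If $f(W^t)\to0$, then $W^t$ approaches the finite set of copies and its steps tend to zero. So it converges to one copy. The signed permutations that produce copies preserve every $T_n$, so the hypotheses hold at each copy. It suffices to treat orbits converging to $W^*$.

Near $W^*$ the map $\mathcal A$ is $C^1$, because thresholding there erases a fixed set of entries. In tangent coordinates centered at $W^*$, its derivative is $A_0=I-\eta H$. Here $H$ is the symmetric matrix of the form $Q(V)+\beta\|V_{\rm off}\|^2$, and $V_{\rm off}$ is the part of $V$ off the support. For small $\eta$, $A_0$ is positive definite. Let $\gamma$ be its top eigenvalue.

We claim that every orbit converging to $W^*$ satisfies $\|W^t-W^*\|=O(\gamma_0^t)$ for a fixed $\gamma_0<\gamma$. In case (a), $\gamma>1$ and we take $\gamma_0=1$.

In case (b), $\mathcal E=\frac12\|\mathcal M-\mathcal M(W^*)\|^2$ and $Q(V)=\|d\mathcal M\,V\|^2$, so $\gamma=1$. By the constant rank theorem, $\mathcal M$ maps a neighborhood of $W^*$ onto a submanifold. The chord $\mathcal M(W)-\mathcal M(W^*)$ is thus nearly parallel to the range of $d\mathcal M(W)$. The nonzero singular values of $d\mathcal M(W)$ are bounded below. Hence $\|\nabla\mathcal E\|^2\ge c\,\mathcal E$ near $W^*$. By Lemma 5.1, the energy and the step lengths decay geometrically. This proves the claim.

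Let $E$ be the top eigenspace of $A_0$, and let $\gamma_1<\gamma$ be the norm of $A_0$ on $E^\perp$. Choose $\zeta>0$ with $\gamma-2\zeta>\max(\gamma_0,\gamma_1+2\zeta)$. Choose a ball about $0$ on which $\mathcal A-A_0$ is $\zeta$-Lipschitz. Let $\Omega$ be the Borel set of points whose orbits stay in this ball and are $O(\gamma_0^t)$.

Suppose two points of the ball differ by $x+x'$, where $x\in E$, $x'\perp E$ and $\|x'\|\le\|x\|$. The difference of their images has $E$ component at least $(\gamma-2\zeta)\|x\|$ in norm, and $E^\perp$ component at most $(\gamma_1+2\zeta)\|x\|$. The condition is preserved, so for $x\neq0$ the two orbits separate faster than $\gamma_0^t$ while they remain in the ball.

Therefore each translate of $E$ meets $\Omega$ at most once, and $\Omega$ is null by Fubini's theorem. The starts in question lie in the null set $\bigcup_t\mathcal A^{-t}(\Omega)$. ∎

*Proof of Theorem 1(ii).* Suppose some $c_n<0$, and take $d$ so large that some $\hat K_l<0$. Since $K$ is odd, $l$ is odd and $\mu_l>0$. Let $Y$ be a harmonic of degree $l$ with unit $L^2$ norm. Draw the $w_j^*$ independently and uniformly, with unit gains, and put $v_j=\nabla Y(w_j^*)$.

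Apply the law of large numbers for bounded U-statistics to (11), and integrate by parts in each variable. In probability,

$$r^{-2}Q(V)\to\iint K(w\cdot v)\,\Delta Y(w)\,\Delta Y(v)\,dw\,dv=\mu_l^2\hat K_l<0.$$

So Lemma 5.4(a) applies with probability tending to one.

Otherwise all $c_n\ge0$ and finitely many are nonzero. Take $d=2$, and let $r$ exceed the total dimension of the nonzero components of $\mathcal M$. Among teachers with unit gains, choose one at which $d\mathcal M$ has maximal rank. The rank is then constant nearby, and Lemma 5.4(b) applies. ∎

### 5.2 Proof of Theorem 2

Gaussian patches satisfy the data assumptions of part (i). By Lemma 3.1 we may take $\psi=\psi_e$ in all three parts.

Let $\mathcal K(x\cdot x')=-\Delta_xK(x\cdot x')$. This continuous kernel has eigenvalues $\mu_l\hat K_l$. Explicitly, with $q=\sqrt{1-\rho^2}$,

$$\mathcal K(\rho)=(d-1)\rho K'(\rho)-q^2K''(\rho)=\rho\,[(d-2)F(q)+F_2(q)]. \tag{14}$$

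Let $X=(x_1,\dots,x_k)$, and let primes denote an independent copy of the data. On square integrable functions of $(X,y)$, define

$$(\Theta e)(X)=\frac1k\,\mathbb E'\Big[e(X',y')\sum_{p,p'}\mathcal K(x_p\cdot x'_{p'})\Big].$$

This operator is self-adjoint, with norm at most $kd\|\psi\|_\infty$. We choose $c_\psi$ so that $\epsilon\|\Theta\|\le1$.

**Lemma 5.5 (Limit of the residual).** *For each fixed $t$, the residual $e^t=h(W^t,\cdot)-y$ satisfies $\|e^t-\bar e^t\|_{L^2}\to0$ in probability, where $\bar e^t=-(I-\epsilon\Theta)^ty$.*

*Proof.* Let $\varrho$ have the law of a patch length, and put $\bar\psi(u)=\mathbb E[\varrho\,\psi(\varrho u)]$. This function is continuous, since $\psi$ is bounded, is continuous at $0$, and has countably many discontinuities. The iteration reads

$$w_j^{t+1}=\Pi\Big(w_j^t-\frac\epsilon M\,v[e^t](w_j^t)\Big),\qquad v[e](w)=\frac1k\,\mathbb E\Big[e\sum_p\bar\psi(w\cdot x_p)\,x_p\Big].$$

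The field $v[e]$ is continuous, and $\|v[e]\|_\infty\le C\|e\|_{L^2}$.

*Step 1: response to a small displacement.* Fix $x\in\mathbb S$. Let $w$ be uniform on $\mathbb S$, let $\omega$ be uniform on $\mathbb S\cap x^\perp$, and let $p_d$ be the density of $w\cdot x$ at $0$. For every continuous function $u$ on $\mathbb S$,

$$M\,\mathbb E_w\,\sigma\big(w\cdot x+u(w)/M\big)\to2p_d\,\mathbb E\,u(\omega). \tag{15}$$

Indeed, subtract $\sigma(w\cdot x)$, which has mean zero. The difference vanishes unless $|w\cdot x|\le\|u\|_\infty/M$. Rescale $w\cdot x$ by $M$ and use dominated convergence. This also bounds the left side by $C\|u\|_\infty$ for large $M$.

Take $u(w)=\bar\psi(w\cdot x')\,\rho$ with $\rho=x\cdot x'$, and let $\tilde z$ be a standard Gaussian vector in $x^\perp$. Polar coordinates and the identity $2p_d\,\mathbb E\varrho=\sqrt{2/\pi}\,(d-1)$ give

$$2p_d\,\mathbb E\,u(\omega)=\sqrt{\tfrac2\pi}\,\rho\,\mathbb E\big[\|\tilde z\|^2\psi(\tilde z\cdot x')\big]=\mathcal K(\rho), \tag{16}$$

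where the last equality is (14).

*Step 2: induction.* Let $\bar v_t$ be the tangential part of $-\epsilon\sum_{i<t}v[\bar e^i]$. Together with the lemma, we prove that

$$\max_j\big\|M(w_j^t-w_j^0)-\bar v_t(w_j^0)\big\|\to0\quad\text{in probability}. \tag{17}$$

This is trivial for $t=0$. Assume it for $t$, and fix $\zeta>0$. Since $\sigma$ is monotone, with probability tending to one we have $h^-\le h(W^t,\cdot)\le h^+$ at every input, where

$$h^\pm=\frac Mr\sum_{j,p}\sigma\Big(w_j^0\cdot x_p+\frac{\bar v_t(w_j^0)\cdot x_p\pm\zeta}M\Big).$$

For fixed $X$, each $h^\pm$ is a sum of terms independent in $j$, with total variance at most $k^2M^2/r\to0$. Radial parts of the fields contribute nothing to the limit in (15), because $\omega\perp x$. By (15) and (16), the mean of $h^\pm$ converges boundedly to

$$-\epsilon\sum_{i<t}\Theta\bar e^i\pm2kp_d\zeta=\bar e^t+y\pm2kp_d\zeta.$$

By Fubini's theorem, $h^\pm$ converges to this limit in $L^2$, in probability. As $\zeta$ is arbitrary, $e^t\to\bar e^t$.

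Now $v[e^t]\to v[\bar e^t]$ uniformly, and the limit field is uniformly continuous. Also $\Pi(w+v)=w+v-(v\cdot w)w+O(\|v\|^2)$. These facts give (17) for $t+1$. ∎

*Proof of (i).* By admissibility and (S3), $\hat K_l>0$ for all odd $l$. For $e\in L^2$, define the signed measure $m_e=\mathbb E[e\sum_p\delta_{x_p}]$. By (S1),

$$\langle e,\Theta e\rangle=\frac1k\iint\mathcal K(x\cdot x')\,dm_e(x)\,dm_e(x')\ge0.$$

Equality forces $m_e$ to annihilate all odd harmonics, so $m_e$ is then an even measure. Since $\sigma$ is odd, every network $h$ is orthogonal to $\ker\Theta$.

Let $P_0$ be the projection onto $\ker\Theta$. The spectral theorem gives $\bar e^t\to-P_0y$ as $t\to\infty$. For every network $h$,

$$\|P_0y\|=\|P_0(y-h)\|\le\|y-h\|.$$

Hence $\lim_t\|\bar e^t\|^2/(2k)\le f_{\rm opt}$, and Lemma 5.5 finishes the proof. ∎

*Proof of (ii) and (iii).* Each residual now has the form $\sum_p\varphi(x_p)$ with $\varphi$ odd, and $\Theta$ multiplies the harmonic component $\varphi_l$ by $\mu_l\hat K_l$.

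Let $\hat\sigma_l$ be the eigenvalues of the kernel $\sigma(w\cdot x)$. Then $\sum_lN_l\hat\sigma_l^2=1$, and $\hat\sigma_l^2$ are the eigenvalues of $\frac2\pi\arcsin$. By (S3), they are positive for odd $l$.

The coefficient of $\rho^{2n}$ in $\arcsin'\rho$ is $\binom{2n}n4^{-n}\ge1/(2n+1)$. Together with (5) and (S3), this gives $|\hat K_l|\le C_\psi\hat\sigma_l^2$. Since $\varphi_l=\hat\sigma_l\nu_l$, we obtain

$$f=\frac12\sum_{l\ \rm odd}\|\varphi_l\|^2,\qquad\mathcal E=\frac12\sum_{l\ \rm odd}\frac{\hat K_l}{\hat\sigma_l^2}\,\|\varphi_l\|^2,\qquad|\mathcal E|\le C_\psi f. \tag{18}$$

Both $f$ and $\mathcal E$ are thus continuous in $\varphi\in L^2(\mathbb S)$. By Lemma 5.5, in probability,

$$f(W^t)\to\frac12\sum_lN_l\hat\sigma_l^2\,(1-\epsilon\mu_l\hat K_l)^{2t},\qquad\mathcal E(W^t)\to\frac12\sum_lN_l\hat K_l\,(1-\epsilon\mu_l\hat K_l)^{2t}.$$

In case (iii), $K$ is a polynomial, so $\hat K_l=0$ for some odd $l$. The corresponding term of the first sum is positive and independent of $t$.

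In case (ii), the positive terms of the second sum total at most $C_\psi$, while a term with $\hat K_l<0$ tends to $-\infty$. Choose $t_0$ at which the limit of $\mathcal E(W^{t_0})$ is below $-C_\psi A-1$. Lemma 5.1 applies, since $\eta B=\epsilon(M+1)/M\le2\epsilon$. So the energy of the finite network never increases. By (18), with probability tending to one, $f(W^t)\ge-\mathcal E(W^t)/C_\psi\ge A$ for all $t\ge t_0$. ∎

### 5.3 Proof of Theorem 3

We use the relative Vapnik–Chervonenkis inequality [24, Theorem 5.1] in the following form. Suppose a class of events cuts out at most $\mathcal N$ subsets from any $2N$ points, and put $\omega'=\log(8\mathcal N/\delta)/N$. With probability at least $1-\delta$, every event $E$ of the class has empirical frequency within $C(\sqrt{\mathbb P(E)\,\omega'}+\omega')$ of $\mathbb P(E)$.

**Lemma 5.6 (Uniform deviation).** *Let $\bar s\ge s$ and $\omega=\bar s\log(dN)/N$. With probability at least $1-1/N$,*

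$$|v\cdot(\hat G_j(U)-G_j(U))|\le C\sqrt{\log N}\,\Big(\sqrt{\omega\|U-W^*\|}+\omega\Big)$$

*for all $j$, all copies $W^*$, all $U\in\mathbb S^r$ with $\bar s$-sparse filters, and all $3\bar s$-sparse unit vectors $v$. The constant depends only on $\psi$, $k$ and the gains.*

*Proof.* The quantity $v\cdot g_j$ is a fixed linear combination of the $rk^2$ terms

$$\big[\sigma(u_i\cdot z_{p'})-\sigma(w_i^*\cdot z_{p'})\big]\;\psi(u_j\cdot z_p)\;(v\cdot z_p).$$

We first truncate the last factor. For fixed $p$, the sampled patches form an $N\times d$ Gaussian matrix. An $n\times n'$ Gaussian matrix has norm above $\sqrt n+\sqrt{n'}+x$ with probability at most $e^{-x^2/2}$. A union bound over submatrices shows that, with probability at least $1-1/(2N)$,

$$\sum_{n\in I}(v\cdot z_p^n)^2\le C_1\big(|I|\log N+N\omega\big)$$

for all $p$, all sets $I$ of samples and all $v$ as above. We may take $C_1\ge1$.

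Put $\ell^2=2C_1\log N$ and $I=\{n:|v\cdot z_p^n|>\ell\}$. The term $C_1|I|\log N$ is at most half of the left side, so the left side is at most $2C_1N\omega$. Clipping $v\cdot z_p$ to $[-\ell,\ell]$ therefore changes the empirical mean by $O(\omega)$. It changes the expectation by $O(1/N)$.

Next, decompose the three factors.

* The bracket is a signed sum of four indicators of wedges. Each wedge is the intersection of two half-spaces and has probability at most $\|u_i-w_i^*\|$.
* The window is a difference of bounded monotone functions. Its level sets express $\psi(u_j\cdot z_p)$ as a signed mixture of half-space indicators, of total mass at most $C_\psi$.
* The clipped factor is such a mixture, of total mass $2\ell$.

The product is a mixture, of mass $O(\ell)$, of indicators of intersections of four half-spaces with $3\bar s$-sparse normals. Each intersection has probability at most $\|U-W^*\|$. Counting supports and applying Sauer's lemma gives $\log\mathcal N\le C\bar s\log(dN)$. Apply the relative inequality with $\delta=1/(2N)$ and integrate over the mixture. ∎

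We also need the following bound, for an $s$-sparse $w^*$ and $\bar s>s$:

$$\|H_{\bar s}x-w^*\|\le\Big(1+\sqrt{s/(\bar s-s)}\Big)\|x-w^*\|. \tag{19}$$

It is trivial if $\bar s\ge d$. Otherwise, let $J$ be the set of kept entries and $I=\operatorname{supp}w^*\setminus J$. Then $H_{\bar s}x-w^*=(x-w^*)_{I\cup J}-x_I$. There are at least $\bar s-s$ kept entries at which $w^*$ vanishes, and each is at least as large in modulus as every entry of $x_I$. So $\|x_I\|^2\le\frac s{\bar s-s}\|x-w^*\|^2$, which proves (19).

*Proof of Theorem 3.* Take $\eta=\kappa/(2L^2)$ and $\gamma=\eta\kappa\le\frac12$. Then $\delta_0\le\gamma/16$. Choose $C_0$ so that $(C_0-1)^{-1/2}\le\gamma/8$. Suppose that $D=U^t-W^*$ has norm at most $\delta_0$.

Restrict $u_j^t-\eta\hat G_j(U^t)$ to the union of $\operatorname{supp}u_j^t$, $\operatorname{supp}w_j^*$ and the entries kept by $H_{\bar s}$. This set has at most $3\bar s$ elements, and the restriction does not alter the thresholded vector. Call the restricted tuple $\tilde U$. By (12), Lemma 5.6 and Young's inequality,

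$$\|\tilde U-W^*\|\le(1-\tfrac34\gamma)\|D\|+\tfrac18\gamma\|D\|+C\varepsilon_N.$$

By (19), thresholding enlarges this bound by a factor of at most $1+\gamma/8$. For small $\varepsilon_N$, the result is at most $2\delta_0\le\gamma/8$. By (13), normalization costs another factor $1+\gamma/8$. Hence

$$\|U^{t+1}-W^*\|\le(1-\gamma/4)\|D\|+C\varepsilon_N\le\delta_0$$

when $c$ is small. Lemma 5.3 supplies the initial bound, and induction completes the proof. ∎

### 5.4 Proof of Corollaries

*Proof of Corollary 1.* Put $\Psi(u)=\mathbb E\,\psi_e(\sqrt u\,\xi)$, a bounded smooth function on $(0,\infty)$. By (3) and (4), the coefficients of $\psi(\cdot/\tau)$ are

$$c_n=\sqrt{\tfrac2\pi}\;\frac{\tau^{-2n}}{n!}\,(-1)^n\Psi^{(n)}(\tau^{-2}).$$

If $\psi_e$ has the stated form, then $\Psi(u)=\int e^{-u\omega^2/2}\,dm(\omega)$, and every $c_n$ is positive.

Conversely, admissibility for all $\tau$ makes $\Psi$ completely monotone. By Bernstein's theorem [25], a bounded completely monotone function is the Laplace transform of a finite positive measure. So $\Psi(u)=\int e^{-u\omega^2/2}\,dm(\omega)$ for some such $m$.

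The bounded even function $\psi_0(x)=\psi_e(x)-\int\cos(\omega x)\,dm(\omega)$ then satisfies $\int_0^\infty\psi_0(x)e^{-x^2/(2u)}\,dx=0$ for all $u>0$. Uniqueness of the Laplace transform gives $\psi_0=0$ a.e. Since $c_n>0$ for some $n\ge1$, $m$ charges $(0,\infty)$.

The reformulation is Bochner's theorem. The first two examples satisfy Pólya's convexity criterion [25], and the other three have positive Fourier transforms. ∎

*Proof of Corollary 2.* (i) Here $\psi_e$ is a positive constant, so $\mathcal M(W)=\sqrt{c_0}\sum_ja_jw_j$. The tangent spaces at two non-parallel filters span $\mathbb R^d$. Hence $\mathcal M$ has constant rank $d<r(d-1)$ near $W^*$, and Lemma 5.4(b) applies.

(ii) On a great circle, (3) gives

$$J(\theta):=-\frac{d^2}{d\theta^2}K(\cos\theta)=\cos\theta\;F_2(|\sin\theta|). \tag{20}$$

For unit gains, filters at angles $\theta_j$ and angular velocities $v_j$, formula (11) becomes $Q=\sum_{i,j}v_iv_jJ(\theta_i-\theta_j)$. For a clipped window, $J(0)>0$ and

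$$J(\theta)=J(0)\cos\theta\,(1-\Xi(\theta)),\qquad\Xi(\theta)=\mathbb E\big[\xi^2\chi_{\{|\xi\sin\theta|>\tau\}}\big].$$

Take $v=(1,-2\cos\theta,1)$. Then $\sum_jv_jw_j^*=0$, so $\sum_{i,j}v_iv_j\cos(\theta_i-\theta_j)=0$. This leaves

$$Q/J(0)=8\cos^2\theta\;\Xi(\theta)-2\cos2\theta\;\Xi(2\theta).$$

As $\theta\to0$, $\log\Xi(\theta)\sim-\tau^2/(2\theta^2)$. So $\Xi(\theta)/\Xi(2\theta)\to0$, and $Q<0$ for small $\theta$.

For $\tau=1$ and $\theta=\pi/12$, use $\mathbb E[\xi^2\chi_{\{|\xi|>x\}}]=2x\phi(x)+2\Phi(-x)$. It gives $\Xi(\theta)<0.002$ and $\Xi(2\theta)>0.26$, so $Q<-0.4\,J(0)$. The perturbation stays within the teacher's support, and Lemma 5.4(a) applies to both algorithms.

(iii) Suppose all $\hat K_l\ge0$ in some dimension. Then $K$ is positive definite on a great circle, so $K(\cos\theta)=\sum_{l\ \rm odd}b_l\cos l\theta$ with $b_l\ge0$. The continuous function $J$ has nonnegative Fourier coefficients $l^2b_l$, which are therefore summable.

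Since $\psi_e$ is constant near $0$, (20) gives $J(\theta)=J(0)\cos\theta+o(\theta^2)$. By Fatou's lemma,

$$\sum_ll^4b_l\le\lim_{\theta\to0}\frac{J(0)-J(\theta)}{1-\cos\theta}=J(0)=\sum_ll^2b_l.$$

So $b_l=0$ for $l>1$, and $K$ is linear. By (4) and completeness of the Hermite polynomials, $\psi_e$ is a.e. constant, a contradiction. Hence some $\hat K_l<0$, and Theorem 2(ii) applies. ∎

## 6 Numerical Example

Table 1 evaluates (4) from closed formulas; no training runs are involved. For the clipped window and $n\ge1$, the entry is $(-1)^{n+1}2\phi(1)He_{2n-1}(1)/(2^nn!)$.

**Table 1.** Values of $\sqrt{\pi/2}\;c_n$.

| window | $n=0$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| ReLU | 0.5 | 0 | 0 | 0 | 0 | 0 | 0 |
| clipped to $[-1,1]$ | 0.6827 | 0.2420 | 0.1210 | 0.0605 | 0.0252 | 0.0035 | **−0.0098** |
| triangle on $[-1,1]$ | 0.3687 | 0.1570 | 0.0997 | 0.0700 | 0.0513 | 0.0385 | 0.0291 |
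| $e^{-x^2/2}$ | 0.7071 | 0.1768 | 0.0663 | 0.0276 | 0.0121 | 0.0054 | 0.0025 |

In view of (10), the ReLU window matches only the first moment of the filters. The clipped window penalizes errors in the odd moments up to order 11, but rewards errors of order 13. The other two windows penalize errors of every odd order.

## 7 Conclusion

For Gaussian patches, coarse gradient descent is true descent on an energy determined by the window. One sign condition decides whether it locally recovers every teacher and whether a wide network learns from a random start. Across all input scales, this condition says that the even part of the window is nonconstant and positive definite. The success of the ReLU and clipped windows on one filter does not extend to many, while the triangular and sigmoid windows satisfy the condition at every scale.

Our recovery theorems are local, and our global theorem is an infinite width limit without thresholding. Global recovery of sparse filters at the teacher's width is not proved here. Neither are extensions to trained output weights, biases or further layers.
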